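\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[hidelinks]{hyperref}
\tcbset{colback=white,arc=1mm,boxrule=0.25mm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\pmo}{\{\pm 1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Xor}{\textup{\textsc{Xor}}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}

\title{Boosting XOR-Closed Classes without List Decoding}
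\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prairie and Tan (2026) showed that a concept class closed under $O(\log\frac1\gamma)$-XOR can be learned to error $\eps$ with $O(\log\frac1\eps)$ calls to a $\gamma$-advantage weak learner and $\tilde O(\log(\frac1\eps)/\gamma^2)$ additional samples. Their proof passes through the Goldreich--Levin algorithm and a list decoder for the direct product code.

We give a short, self-contained proof that replaces these tools with one second-moment recurrence. It shows that averaging the weak hypothesis over the cube spanned by two random labeled tuples yields an accurate hypothesis for the target with probability $\Omega(\gamma^2)$.

The new proof saves a factor of $\log\frac1\gamma$ in the additional samples. It also shows that the whole algorithm can run on one batch of $\tilde O(s\log(\frac1\gamma)/\eps)$ samples, where $s$ is the sample complexity of a call to the weak learner.
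\end{abstract}

\section{Introduction}

A boosting algorithm turns a \textsl{weak learner}, whose hypotheses have accuracy $\frac12+\gamma$, into a \textsl{strong learner}, whose hypotheses have accuracy $1-\eps$ \cite{Sch90}. AdaBoost \cite{FS97} does so in $O(\log(\frac1\eps)/\gamma^2)$ calls to the weak learner, and no booster that works for all concept classes can do with asymptotically fewer \cite{Fre95}.

Prairie and Tan \cite{PT26} recently removed the factor $1/\gamma^2$ under a structural assumption. A class $\cF=\{\cF_n\}_{n\in\mathbb{N}}$ of $\pmo$-valued functions is \textsl{closed under $k$-\Xor{}} if $f\in\cF_n$ implies $f^{\oplus k}\in\cF_{kn}$, where $f^{\oplus k}(x_1,\dots,x_k):=f(x_1)\cdots f(x_k)$. We give an elementary proof of their main theorem:

\medskip
\begin{tcolorbox}
\begin{theorem}[\cite{PT26}; stated formally as Theorem~\ref{thm:main}]\label{thm:main-informal}
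Let $\cF$ be closed under $O(\log\frac1\gamma)$-\Xor{}, and let $\cW$ be a $\gamma$-weak learner for $\cF$. Then $O(\log\frac1\eps)$ calls to $\cW$ and $\tilde O(\log(\frac1\eps)/\gamma^2)$ additional labeled samples suffice to learn $\cF$ efficiently to accuracy $1-\eps$.
\end{theorem}
\end{tcolorbox}

\paragraph{What Is Simpler.} The proof in \cite{PT26} reduces the \Xor{} code to the direct product code, and then extends the decoder of \cite{IJKW10} to arbitrary distributions. We replace all of this with Lemma~\ref{lem:xor}, whose proof expands a square and applies Cauchy--Schwarz. The only other outside fact that we use for Theorem~\ref{thm:main-informal} is Hoeffding's inequality.

\paragraph{Parameters and Scope.} Our proof works for every domain and distribution. With $k=O(\log\frac1\gamma)$, it needs $O(k\log(\frac1\eps)/\gamma^2)$ additional samples, compared with $O(k^2\log(\frac1\eps)/\gamma^2)$ in \cite{PT26}. Prairie and Tan also obtain a separate theorem on uniform-distribution boosting from their decoder, which we do not reprove.

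\subsection{Boosting from a Single Batch}

The algorithm of \cite{PT26} boosts by filtering, and its sample bound counts the examples that pass the filter. Theorem~\ref{thm:main-informal} counts in the same way. Because our hypotheses depend on very few examples, a standard compression argument also gives a bound in which \textsl{every} example is counted, including those given to $\cW$.

\medskip
\begin{tcolorbox}
\begin{theorem}[stated formally as Theorem~\ref{thm:batch}]\label{thm:batch-informal}
If each call to $\cW$ takes $s$ samples, the booster of Theorem~\ref{thm:main-informal} can be run, still with $O(\log\frac1\eps)$ calls, on a single batch of $\tilde O(s\log(\frac1\gamma)/\eps)$ labeled samples from the target distribution.
\end{theorem}
\end{tcolorbox}
\medskip

This bound has no $1/\gamma^2$ term. It is a by-product and is not used in the proof of Theorem~\ref{thm:main-informal}.

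\subsection{Other Related Work}

\paragraph{Boosting with XOR.} The idea of running a weak learner on $f^{\oplus k}$ is due to Boneh and Lipton \cite{BL93}. Our outer structure is that of \cite{PT26}: reach constant error with one call by testing a list of candidates, and then apply a classical booster. Our contribution is the construction and analysis of the list.

\paragraph{Classical Proofs of the XOR Lemma.} Lemma~\ref{lem:xor} is a form of Yao's \Xor{} lemma; see \cite{GNW11} for a survey. From Levin's proof \cite{Lev87} we take the idea of fixing a prefix of the coordinates and averaging over a labeled suffix. Holenstein and Schoenebeck \cite{HS11} give an algorithmic proof of this kind. Both proofs estimate conditional expectations to high precision and then choose a scale at which to round the estimates. Ours has neither step.

\paragraph{Viola's Proofs.} Closest in spirit are the recent short proofs of Viola \cite{Vio26}, who already avoids Levin's estimation step. He uses a majority vote, or a randomized variant of it, to amplify the mean of a bounded variable. His results concern circuit size, so helpful inputs may be hard-wired, whereas a booster must find such inputs and pay for each one it tries. We use a plain average and track its second moment. One recurrence then handles all $k$ coordinates and directly bounds the probability that random inputs are helpful.

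\section{Technical Overview}

\paragraph{The list-decoding approach.} One call to $\cW$ gives a hypothesis $h$ whose correlation with $f^{\oplus k}$ is at least $2\gamma$. The task is to extract from $h$ a hypothesis for $f$ with small constant error. In \cite{PT26}, $h$ is converted into a predictor for parities of random subsets of $2k$ labels, and then, by the Goldreich--Levin algorithm \cite{GL89}, into a predictor for all $2k$ labels. This predictor is decoded by checking its answers for consistency with random advice. The analysis needs three grades of advice and a concentration inequality proved through KL divergence.

\paragraph{Our approach.} That decoder never sees a label, but Theorem~\ref{thm:main-informal} allows the additional samples to be labeled. We draw two labeled tuples $a,b\in\cX^k$ and use them to remove the arguments of $h_k:=h$ one at a time:
\[
h_{i-1}(u):=\tfrac12\big(f(a_i)\,h_i(u,a_i)+f(b_i)\,h_i(u,b_i)\big).
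\]
For fixed $u$ and $h_i$, this is the average of two independent copies of one random variable. If neither the sign of $h_i(u,\cdot)$ nor its negation predicts $f$ well, then the two copies often fail to share a sign, and averaging them shrinks the second moment by a constant factor. But the second moment starts at $1$, and it ends at $4\gamma^2$ or more, because the number $h_0$ is an unbiased estimate of the correlation of $h$ with $f^{\oplus k}$. So when $k$ is a large multiple of $\log\frac1\gamma$, some step must reveal a good predictor with noticeable probability.

\section{Preliminaries}

\paragraph{Notation.} Throughout, $f:\cX\to\pmo$ is the target, $\cD$ is a distribution on an arbitrary domain $\cX$, and $\gamma,\eps,\delta\in(0,\frac12]$. We write $\err_\cD(c):=\Pr_{\bx\sim\cD}[c(\bx)\ne f(\bx)]$ and set $\sign(0):=1$. A \textsl{sample} from $\cD$ is a pair $(\bx,f(\bx))$ with $\bx\sim\cD$. Concatenating $k$ samples and multiplying their labels gives a draw from $\cD^k$ labeled by $f^{\oplus k}$.

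\paragraph{Learning definitions.} A \textsl{$\gamma$-weak learner} $\cW$ for $\cF$ is an algorithm that, for every target in $\cF$ and every distribution, returns a $\pmo$-valued hypothesis of accuracy at least $\frac12+\gamma$ with probability at least $0.99$.\footnote{Any positive constant would do: repeat steps 1 and 2 in the proof of Lemma~\ref{lem:one-call} a constant number of times and merge the lists.} We write $s$ for the number of samples it takes on $\cF_{kn}$. A booster is \textsl{efficient} if its expected running time is polynomial in $n,\frac1\gamma,\frac1\eps,\frac1\delta$ and the cost of running $\cW$ and evaluating its hypotheses. A time-out makes this a worst-case bound and adds at most $\delta$ to the failure probability.

\paragraph{Candidates.} Unrolling the recursion in the overview gives the following hypotheses.

\begin{definition}\label{def:cand}
Let $h:\cX^k\to\pmo$ and $a,b\in\cX^k$. For $0\le i\le k$, define $h_i:\cX^i\to[-1,1]$ by
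\begin{equation}\label{eq:cube}
h_i(u):=\frac1{2^{k-i}}\sum_v h(u,v_{i+1},\dots,v_k)\,f(v_{i+1})\cdots f(v_k),
\end{equation}
where the sum is over the $2^{k-i}$ ways of choosing $v_j:=a_j$ or $v_j:=b_j$ for each $j>i$. For $1\le i\le k$, let
\[
g_i(x):=h_i(a_1,\dots,a_{i-1},x).
\]
The \textsl{candidates} of $(h,a,b)$ are the $2k$ functions $\pm\sign g_1,\dots,\pm\sign g_k$.
\end{definition}

Given the labels of the $2k$ points in $a$ and $b$, a candidate can be evaluated with at most $2^k$ evaluations of $h$.

\section{Proofs of Theorems~\ref{thm:main-informal} and~\ref{thm:batch-informal}}

Both theorems rest on the following lemma, which we prove in Section~\ref{sec:xor}.

\begin{lemma}\label{lem:xor}
Let $k\ge20\ln\frac1\gamma$, and suppose that $h:\cX^k\to\pmo$ agrees with $f^{\oplus k}$ with probability at least $\frac12+\gamma$ over $\cD^k$. With probability at least $3\gamma^2$ over independent $\ba,\bb\sim\cD^k$, some candidate $c$ of $(h,\ba,\bb)$ has $\err_\cD(c)\le\frac15$.
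\end{lemma}

For the rest of this section, fix any integer $k$ with $20\ln\frac1\gamma\le k=O(\log\frac1\gamma)$, a class $\cF$ closed under $k$-\Xor{}, and a $\gamma$-weak learner $\cW$ for $\cF$. Since $2^k$ is polynomial in $\frac1\gamma$, candidates can be evaluated efficiently.

\begin{lemma}\label{lem:one-call}
There is an efficient algorithm that, for every $f\in\cF_n$ and every $\cD$, calls $\cW$ once, draws $ks+O(k/\gamma^2)$ samples from $\cD$, and outputs a hypothesis $c$ with $\E[\err_\cD(c)]\le\frac14$.
\end{lemma}

\begin{proof}
Let $N:=\lceil3/\gamma^2\rceil$, $L:=2kN$ and $m:=\lceil5000\ln(200L)\rceil$. The algorithm uses $ks+L+m$ samples:
\begin{tcolorbox}
\begin{enumerate}
\item Run $\cW$ on $s$ draws from $\cD^k$ labeled by $f^{\oplus k}$, obtaining $h$.
\item Draw $N$ independent pairs of labeled tuples $\ba,\bb\sim\cD^k$, and list all $L$ of their candidates.
\item Output the candidate that makes the fewest mistakes on $m$ fresh samples.
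\end{enumerate}
\end{tcolorbox}
Since $f^{\oplus k}\in\cF_{kn}$, the hypothesis $h$ meets the condition of Lemma~\ref{lem:xor} except with probability $0.01$. When it does, the list contains a candidate of error at most $0.2$ except with probability $(1-3\gamma^2)^N\le0.01$. Hence the least error in the list has expectation at most $0.22$.

By Hoeffding's inequality, all $L$ empirical errors in step 3 are within $0.01$ of the true errors, except with probability $2Le^{-m/5000}\le0.01$. When they are, the error of $c$ exceeds the least error by at most $0.02$. Thus $\E[\err_\cD(c)]\le0.22+0.02+0.01=\frac14$.
\end{proof}

We now apply AdaBoost \cite{FS97} with a fixed step size. We analyze it in expectation, so that no union bound over the rounds is needed. Theorem~\ref{thm:main-informal} is the case of constant $\delta$.

\begin{theorem}[formal version of Theorem~\ref{thm:main-informal}]\label{thm:main}
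There is an efficient boosting-by-filtering algorithm that, for every $f\in\cF_n$ and every $\cD$, outputs a hypothesis $H$ with $\err_\cD(H)\le\eps$ with probability at least $1-\delta$. It makes $T:=\lceil8\ln\frac1{\eps\delta}\rceil$ calls to $\cW$, all on $\cF_{kn}$. Beyond the samples supplied to these calls, it takes $O(kT/\gamma^2)$ samples from its filter.
\end{theorem}

\begin{proof}
Let $w_0\equiv1$. For $t=1,\dots,T$, let $\cD_t$ be $\cD$ reweighted in proportion to $w_{t-1}$, run Lemma~\ref{lem:one-call} on $\cD_t$ to obtain $c_t$, and set
\[
w_t(x):=4^{|\{j\le t\,:\,c_j(x)\ne f(x)\}|}.
\]
Output $H:=\sign(c_1+\dots+c_T)$. The filter samples $\cD_t$ by drawing $(x,f(x))$ from $\cD$ and keeping it with probability $w_{t-1}(x)/4^{t-1}\ge4^{-T}$. Since $4^T$ is polynomial in $\frac1{\eps\delta}$, the algorithm is efficient. The counts of calls and samples follow from Lemma~\ref{lem:one-call}.

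Let $W_t:=\E_{\bx\sim\cD}[w_t(\bx)]$, so that $W_0=1$ and $W_t=W_{t-1}\cdot(1+3\err_{\cD_t}(c_t))$. Conditioned on the earlier rounds, the last factor has expectation at most $\frac74$, and so $\E[W_T]\le(\frac74)^T$. If $H(x)\ne f(x)$, then at least half of the $c_t$ err on $x$, and $w_T(x)\ge2^T$. Therefore
\[
\E[\err_\cD(H)]\le2^{-T}\,\E[W_T]\le(\tfrac78)^T\le\eps\delta,
\]
and Markov's inequality finishes the proof.
\end{proof}

For Theorem~\ref{thm:batch-informal}, note that the candidate chosen in a round retains only $2k$ of that round's additional samples. We can therefore use the compression argument of Littlestone and Warmuth \cite{LW86}.

\begin{theorem}[formal version of Theorem~\ref{thm:batch-informal}]\label{thm:batch}
Let $T:=\lceil8\ln\frac4{\eps\delta}\rceil$ and $d:=Tk(s+2)$. There is an efficient algorithm that, for every $f\in\cF_n$ and every $\cD$, draws $M=O(\frac d\eps\log\frac d\eps)$ samples from $\cD$ in total, makes $T$ calls to $\cW$, and outputs $H$ with $\err_\cD(H)\le\eps$ with probability at least $1-2\delta$.
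\end{theorem}

\begin{proof}
As $d\ge\ln\frac1\delta$, there is an $M\ge2d$ of the stated order with $M^{2d}e^{-\eps M/16}\le\delta$. Draw a batch of $M$ samples, and run Theorem~\ref{thm:main} with error parameter $\frac\eps4$ on the uniform distribution over the batch. Except with probability $\delta$, its output $H$ makes at most $\eps M/4$ mistakes on the batch.

Fix the internal randomness of the $T$ calls to $\cW$. Then $H$ is determined by the batch and a \textsl{description} that lists, for each round, the positions of the $ks$ samples given to $\cW$, the $2k$ positions of the chosen pair $(a,b)$, and which of its $2k$ candidates was chosen. There are at most $M^d(2k)^T\le M^{2d}$ descriptions.

Fix a description and condition on the samples it names. This fixes its hypothesis, while at least $M/2$ other samples remain independent draws from $\cD$. If the hypothesis has error above $\eps$, its expected number of mistakes on them is some $\mu\ge\eps M/2$. By the Chernoff bound, it makes at most $\eps M/4\le\mu/2$ mistakes with probability at most $e^{-\mu/8}\le e^{-\eps M/16}$. By a union bound, except with probability $\delta$, every described hypothesis with at most $\eps M/4$ mistakes on the batch has error at most $\eps$.
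\end{proof}

\section{An XOR Lemma from Two Labeled Tuples}\label{sec:xor}

\begin{proof}[Proof of Lemma~\ref{lem:xor}]
Let $h_i$ and $g_i$ be the random functions that Definition~\ref{def:cand} associates with $(h,\ba,\bb)$. Call $g_i$ \textsl{good} if one of $\pm\sign g_i$ has error at most $\frac15$, and let $p$ be the probability that some $g_i$ is good. Define
\[
\Phi_i:=\E_{\ba,\bb}\big[h_i(\ba_1,\dots,\ba_i)^2\big].
\]
Since $h_k=h$, we have $\Phi_k=1$. The number $h_0$ is the average of $h\cdot f^{\oplus k}$ over $2^k$ tuples, each distributed as $\cD^k$. Hence $\E[h_0]\ge2\gamma$, and so $\Phi_0\ge4\gamma^2$. We claim that for $1\le i\le k$,
\begin{equation}\label{eq:rec}
\Phi_{i-1}\le0.9\,\Phi_i+0.1\,p.
\end{equation}
Iterating this gives $4\gamma^2\le\Phi_0\le0.9^k+p\le e^{-k/10}+p\le\gamma^2+p$, which is the lemma.

To prove \eqref{eq:rec}, condition on $\ba_j$ and $\bb_j$ for all $j\ne i$. This fixes $g_i$, so
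\[
\bZ:=f(\ba_i)\,g_i(\ba_i)\qquad\text{and}\qquad\bZ':=f(\bb_i)\,g_i(\bb_i)
\]
are independent and identically distributed in $[-1,1]$. We have $h_i(\ba_1,\dots,\ba_i)^2=\bZ^2$, and splitting the sum \eqref{eq:cube} for $h_{i-1}$ according to $v_i$ gives $h_{i-1}(\ba_1,\dots,\ba_{i-1})=\frac12(\bZ+\bZ')$.

Now $\sign g_i$ is correct at $\ba_i$ whenever $\bZ>0$, and $-\sign g_i$ is correct at $\ba_i$ whenever $\bZ<0$. If $g_i$ is not good, each of these events therefore has probability at most $\frac45$. In that case, with $\sigma:=\sign\E[\bZ]$, Cauchy--Schwarz gives
\[
\E[\bZ]^2\le\E\big[|\bZ|\cdot\Ind[\sigma\bZ>0]\big]^2\le\tfrac45\E[\bZ^2].
\]
If $g_i$ is good, we still have $\E[\bZ]^2\le\E[\bZ^2]\le\frac45\E[\bZ^2]+\frac15$. So in both cases,
\[
\E\Big[\Big(\frac{\bZ+\bZ'}2\Big)^2\Big]=\tfrac12\E[\bZ^2]+\tfrac12\E[\bZ]^2\le0.9\E[\bZ^2]+0.1\cdot\Ind[g_i\text{ is good}].
\]
Averaging over the conditioning and using $\Pr[g_i\text{ is good}]\le p$ proves \eqref{eq:rec}.
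\end{proof}

This completes the proofs of both theorems. We close with an optional refinement.

\begin{remark}[Faster candidates]
The cost $2^k$ of evaluating a candidate is a polynomial in $\frac1\gamma$ of high degree (about $14$ for the smallest allowed $k$). In Theorem~\ref{thm:main} it can be cut to $r:=\lceil4/\gamma^2\rceil$. Replace $g_i$ by the average $\tilde g_i$ of $r$ terms of its sum \eqref{eq:cube}, chosen uniformly and independently once and for all. Call $g_i$ good if, for some fixed $\sigma\in\pmo$, the error of $\sigma\sign\tilde g_i$ is at most $\frac15$ in expectation over this choice.

The variable $\tilde\bZ:=f(\ba_i)\tilde g_i(\ba_i)$ has mean $\E[\bZ]$ and second moment at most $\E[\bZ^2]+\frac1r$. When $g_i$ is not good, the Cauchy--Schwarz step applied to $\tilde\bZ$ gives $\E[\bZ]^2\le\frac45(\E[\bZ^2]+\frac1r)$. Thus \eqref{eq:rec} holds with $p+\frac4r$ in place of $p$, and $p\ge2\gamma^2$. Since $(1-2\gamma^2)^N\le e^{-6}<0.01$, the least error in the list of Lemma~\ref{lem:one-call} still has expectation at most $0.22$, and the rest of the proof is unchanged.
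\end{remark}

\end{document}
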